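# The exact exponent for point selection, with applications to halving hyperplanes and empirical processes

Claude

*Autonomous unpublished manuscript*

Let $d\ge2$. We prove that, for every $s>d$, any $\alpha N^d$ simplices spanned by $N$ points in general position in $\mathbb R^{d-1}$ include $c(d,s)\alpha^sN^d$ with a common interior point, and that this fails for every $s<d$. It follows that $N$ points in general position in $\mathbb R^d$ have $O(N^{d-1/d+\varepsilon})$ halving hyperplanes, which improves the known bounds for all $d\ge4$. It also follows that, for any law on $\mathbb R^d$, the supremum of the empirical process indexed by half-spaces exceeds $M\ge1$ with probability $O(M^{2d-1-1/d+\varepsilon}e^{-2M^2})$.

*Key words and phrases.* Tail probabilities, half-spaces, $k$-sets, second selection lemma.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with law $P$. For a class $\mathcal C$ of sets, put

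$$\tau_{\mathcal C}(M)=\mathbb P\Big(\sup_{C\in\mathcal C}\Big|\sum_{i\le n}1_C(X_i)-nP(C)\Big|\ge M\sqrt n\Big).$$

Let $\mathcal N(\mathcal C,\varepsilon)$ be the covering number of $\mathcal C$ for the distance $P(C\triangle C')$. Talagrand [22] proved that if $\mathcal N(\mathcal C,\varepsilon)\le(V/\varepsilon)^v$ for all laws, then

$$\tau_{\mathcal C}(M)\le K(V,v)\,M^{2v-1}e^{-2M^2}.\tag{1.1}$$

He explained that the true power of $M$ depends only on the sets of probability close to $1/2$. For orthants these sets form a class of smaller dimension, and the power drops to $2v-2$. He asked how general this is, and observed that the question is combinatorial.

We study it for the class $\mathcal H$ of half-spaces of $\mathbb R^d$, $d\ge2$, for which (1.1) holds with $v=d$. When $P$ is uniform on a finite set, one is asked to count the ways of halving that set by a hyperplane. This is the $k$-set problem of discrete geometry. In high dimension, the bounds for it come from a statement known as the second selection lemma [2, 4], [13, Chapter 9]. Our main result determines the exponent in that lemma.

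A finite subset of $\mathbb R^m$ is *in general position* if any $m+1$ or fewer of its points are affinely independent. A simplex in $\mathbb R^{d-1}$ has $d$ vertices.

**THEOREM 1.1.** *Let $d\ge2$ and $s>d$. Consider $N$ points in general position in $\mathbb R^{d-1}$, and a family of $\alpha N^d$ simplices with vertices among them. Then some point is interior to at least $\alpha^sN^d/K(d,s)$ simplices of the family.*

**THEOREM 1.2.** *For $d\ge2$ there is a number $K=K(d)$ with the following property. Whenever $N^{-1/d}\le\alpha\le1/K$, there are $N$ points in general position in $\mathbb R^{d-1}$, and at least $\alpha N^d$ simplices with vertices among them, such that no point belongs to more than $K\alpha^dN^d$ of these simplices.*

COMMENTS.

1. The infimum of the admissible exponents is therefore exactly $d$. We do not decide whether it is attained.
2. Alon, Bárány, Füredi and Kleitman [2] obtained $s=(4d-3)^d$ from the colored Tverberg theorem [25]. The best earlier result that we know in general dimension is due to Rubin [19], whose exponent is of order $d^5$.
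3. In the plane ($d=3$), the exponent $3$ was known to be admissible up to powers of $\log N$ [3, 15]. The known examples, however, only excluded $s\le2$ [5, 9]. Theorem 1.2 closes this gap too.

Let $S\subset\mathbb R^d$ be a set of $N$ points in general position. Denote by $e_j(S)$ the number of oriented hyperplanes through $d$ points of $S$ that have exactly $j$ points of $S$ strictly on their positive side. Halving hyperplanes correspond to $j=(N-d)/2$.

**THEOREM 1.3.** *Let $d\ge2$ and $0<\gamma<1/d$. For every such $S$ and every finite set $J$ of integers,*

$$\sum_{j\in J}e_j(S)\le K(d,\gamma)\,|J|^\gamma N^{d-\gamma}.\tag{1.2}$$

*In particular, $S$ has at most $K(d,\gamma)N^{d-\gamma}$ halving hyperplanes.*

COMMENTS.

1. For $d=4$, the saving in the exponent of $N$ was $1/18$ [20], and it becomes any number below $1/4$. For $d\ge5$, the saving in [19] is of order $d^{-5}$.
2. For $d=2,3$, better bounds are known. The exponents $4/3$ and $5/2$ are proved in [7] and [21], and both have recently been lowered [16, 26].
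3. By the sampling argument of [1], the theorem also gives $e_j(S)=O(N^{\lfloor d/2\rfloor}(j+1)^{\lceil d/2\rceil-\gamma})$.

We now return to empirical processes. Put $\mathcal H_\delta=\{H\in\mathcal H:|P(H)-1/2|\le\delta\}$.

**THEOREM 1.4.** *Let $d\ge2$ and $0<\gamma<1/d$. For every law $P$ on $\mathbb R^d$ and all $0<\varepsilon\le\delta\le1$,*

$$\mathcal N(\mathcal H_\delta,\varepsilon)\le K(d,\gamma)\,\delta^\gamma\varepsilon^{-d}.\tag{1.3}$$

*Moreover, for all $n\ge1$ and $M\ge1$,*

$$\tau_{\mathcal H}(M)\le K(d,\gamma)\,M^{2d-1-\gamma}e^{-2M^2}.\tag{1.4}$$

Thus the drop in dimension that Talagrand asked about does occur for half-spaces, whatever the law, and it is at least $1/d$. We do not claim that Theorems 1.3 and 1.4 are optimal. The usual conjecture is that there are $O(N^{d-1+\varepsilon})$ halving hyperplanes; see [23] for lower bounds. Theorem 1.2, applied with $\alpha=N^{-1/d}$, shows that no general selection theorem can take the argument of Section 6 beyond $1/d$.

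Let us describe the method. Regard a simplex as a $d$-tuple of vectors of $\mathbb R^d$. As in Pach [17] and Rubin [19], we look for product sets of tuples whose simplices all share a point. Section 2 shows that it suffices for the determinant to be nearly a product of functions of the separate vectors. The determinant can fail to factorize for two reasons: it may change sign, or two terms of an expansion with positive terms may compete. Section 3 shows that each kind of failure is confined to $O(r^{d-1})$ product sets whose sides are about $r$ times smaller. A short recursion then proves Theorem 1.1 in Section 4. No topological theorem is used.

Section 5 shows that competition between two terms already forces the exponent $d$. Sections 6 and 7 contain the applications. The last of these uses the conditioning argument of [22, Section 5].

Throughout, $K$ denotes a number that depends only on $d$ and on the exponent $s$ or $\gamma$ under discussion. Its value may change from line to line. Any other dependence is displayed.

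## 2. Boxes on which the determinant factorizes

A *box* is a set $A=A_1\times\dots\times A_d$, where the $A_k$ are finite subsets of $\mathbb R^d$. Its *size* is $\max_k|A_k|$. A *product function* on $A$ is a function of the form $\prod_kf_k(v_k)$, with all $f_k>0$.

We call $A$ *pierced* if there is a vector $z$ that, for every $(v_1,\dots,v_d)\in A$, is a combination of $v_1,\dots,v_d$ with strictly positive coefficients.

**PROPOSITION 2.1.** *There is $\eta=\eta(d)\in(0,1/2)$ with the following property. If $F$ is a product function on a box $A$, if $\epsilon\in\{-1,1\}$, and if*

$$\Big|\frac{\epsilon\det(v_1,\dots,v_d)}{F(v_1,\dots,v_d)}-1\Big|\le\eta\quad\text{on }A,\tag{2.1}$$

*then $A$ is pierced.*

The proof uses a classical diagonal scaling of matrices, of the kind studied by Fiedler and Pták [10]. A *cycle* of a $d\times d$ matrix $B$ is a list of entries $B_{k_1k_2},B_{k_2k_3},\dots,B_{k_lk_1}$, where $l\ge2$ and the indices $k_1,\dots,k_l$ are distinct.

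**LEMMA 2.2.** *Suppose that $B$ has zero diagonal, entries in $[-1,1]$, and a cycle all of whose entries have modulus $1$. Then some nonempty principal minor of $B$ has modulus at least $1/K$.*

PROOF. These matrices form a compact set, so it is enough to find a nonzero principal minor. Take a shortest cycle with nonzero entries, and let $I$ be its set of indices. Any further nonzero entry in $I\times I$ would produce a shorter such cycle. Hence the principal minor on $I$ is, up to sign, the product of the entries of the cycle. □

PROOF OF PROPOSITION 2.1. We may assume that $A$ is not empty.

*Step 1.* Fix $(e_1,\dots,e_d)\in A$. By (2.1) this is a basis, and we take all coordinates and determinants in it. There are then positive functions $g_k$, with $g_k(e_k)=1$, such that on $A$

$$\det(v_1,\dots,v_d)=(1+O(\eta))\prod_kg_k(v_k).$$

Here and below, the implied constants depend only on $d$, and $\eta$ is small.

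Take $v_j=e_j$ for all $j\ne k$. This shows that the $k$th coordinate of $v\in A_k$ is $(1+O(\eta))g_k(v)$, which is positive. Divide $v$ by this coordinate. This changes neither $e_k$ nor the property to be proved. After this normalization, all determinants on $A$ equal $1+O(\eta)$.

For a tuple in $A$, write the matrix with rows $v_1,\dots,v_d$ as $\mathrm{Id}+B$. The diagonal of $B$ is zero. Replacing some rows $v_k$ by $e_k$ gives another tuple in $A$, so every principal minor of $\mathrm{Id}+B$ is $1+O(\eta)$. For nonempty $I$, it follows that

$$\det B_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\det(\mathrm{Id}+B)_J=O(\eta).\tag{2.2}$$

*Step 2.* Let $\beta_{kj}$ be the maximum of $|B_{kj}|$ over $A$. Let $\rho_0$ be the largest geometric mean of the entries of a cycle of $\beta$, and put $\rho=\max(\rho_0,1/(4d))$.

Give a sequence of indices $k_0,\dots,k_l$ the weight $\prod_{i=1}^l(\beta_{k_{i-1}k_i}/\rho)$, and let $w_j$ be the largest weight of a sequence ending at $j$. The case $l=0$ shows that $w_j\ge1$. Closed sequences have weight at most $1$, so $w_j$ is finite. By construction, $w_j\ge w_k\beta_{kj}/\rho$.

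Let $W$ be the diagonal matrix with entries $w_j$. Then, for every tuple in $A$,

$$\text{all entries of }B'=WBW^{-1}\text{ have modulus at most }\rho.\tag{2.3}$$

*Step 3.* We show that $\rho=1/(4d)$. Otherwise $\rho=\rho_0$, and we take a cycle of $\beta$ with geometric mean $\rho$. Its entries lie in different rows, and the rows of $B$ can be chosen independently because $A$ is a box. So a single tuple attains all the maxima $\beta_{kj}$ along this cycle.

Conjugation by $W$ preserves the product along a cycle. By (2.3), each entry of this cycle of $B'$ must then have modulus exactly $\rho$, so Lemma 2.2 applies to $B'/\rho$. But conjugation also preserves principal minors. By (2.2), those of $B'/\rho$ have modulus at most $K(4d)^d\eta$. This is a contradiction if $\eta$ is small enough.

*Step 4.* Let $\mathbf 1=(1,\dots,1)$ and $z=\mathbf 1W$. This vector does not depend on the tuple. Its coefficients in the basis $v_1,\dots,v_d$ form the row vector

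$$z(\mathrm{Id}+B)^{-1}=\mathbf 1(\mathrm{Id}+B')^{-1}W.$$

By (2.3), $\|xB'\|_\infty\le\|x\|_\infty/4$ for every row vector $x$. The geometric series shows that each coordinate of $\mathbf 1(\mathrm{Id}+B')^{-1}$ is at least $2/3$. Hence all the coefficients are positive. □

From now on, $\eta$ is the number given by Proposition 2.1.

## 3. Two covering lemmas

We first show that a sum of product functions is nearly a product function, outside a few small boxes.

**LEMMA 3.1.** *Let $F=F_1+\dots+F_q$ be a sum of product functions on a box $A$ of size at most $x$, and let $R\le x$ be a positive integer. Then $A$ is covered by the following subboxes.*

(i) *At most $2dq^3R^{d-1}/\eta$ boxes of size at most $2x/R$.*

(ii) *At most $R^{dq^2}$ boxes, on each of which $|F/G-1|\le\eta$ for some product function $G$.*

PROOF. Fix an ordered pair $(i,j)$ and write $F_j/F_i=\prod_k\xi_k(v_k)$. List $A_k$ in nondecreasing order of $\xi_k$, and cut the list into $R$ consecutive blocks of at most $2x/R$ elements. Empty blocks are allowed. This gives a grid of $R^d$ boxes, indexed by $\{1,\dots,R\}^d$.

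Say that a box of this grid is *split* by a number $u$ if $F_j/F_i$ takes on it both a value $<u$ and a value $\ge u$. Consider two nonempty boxes whose indices differ by a positive multiple of $(1,\dots,1)$. The maximum of $F_j/F_i$ on the earlier box is at most its minimum on the later one, so they are not both split by $u$. The grid has at most $dR^{d-1}$ diagonals. Hence $u$ splits at most $dR^{d-1}$ boxes.

For (i), take all the split boxes, as $(i,j)$ ranges over all pairs and $u$ over the multiples of $\eta/q$ in $(0,2]$.

The common refinement of all the grids has at most $R^{dq^2}$ boxes. Let $A'$ be a nonempty one that is not contained in a box of (i). Fix $v^0\in A'$, and choose $i$ for which $F_i(v^0)$ is largest. Each ratio $F_j/F_i$ is at most $1$ at $v^0$, and stays on one side of each threshold $u$ throughout $A'$. It therefore varies by at most $\eta/q$ on $A'$.

Summing over $j$, we see that $F/F_i$ stays within $\eta$ of the number $c=F(v^0)/F_i(v^0)\ge1$. We can take $G=cF_i$. □

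To deal with the sign of the determinant we use the cutting lemma of Chazelle and Friedman [6]; see also [13, Section 6.5]. It states the following. Given $m$ hyperplanes of $\mathbb R^{d-1}$ and $1<r\le m$, the space can be covered by at most $Kr^{d-1}$ polyhedra, each an intersection of at most $d$ closed half-spaces, such that the interior of each polyhedron meets at most $m/r$ of the hyperplanes.

**LEMMA 3.2.** *Let $V\subset\mathbb R^d$ consist of at most $dx$ vectors, any $d$ or fewer of which are linearly independent, and let $2\le r\le x$. There is a family $\Sigma$ of at most $K_1r^{d-1}$ sets, each consisting of at most $K_1$ linear functionals, with the following properties. Here $K_1\ge1$ depends only on $d$.*

(i) *Every nonzero functional is a positive multiple of a convex combination of the members of some $\sigma\in\Sigma$.*

(ii) *Call a vector $v$ undecided for $\sigma$ unless the numbers $f(v)$, $f\in\sigma$, are all strictly positive or all strictly negative. For each $\sigma$, at most $K_1x/r$ vectors of $V$ are undecided.*

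PROOF. Every nonzero functional is a positive multiple of a point on the boundary of the unit cube of the dual space. In the affine hull of each of the $2d$ facets, apply the cutting lemma to the hyperplanes $\{f:f(v)=0\}$, $v\in V$. Add arbitrary hyperplanes so that there are $\lceil dx\rceil$ of them.

Intersect the resulting polyhedra with the facet, and keep the pieces of dimension $d-1$. These are polytopes with at most $K$ vertices, and they cover the facet. Let $\Sigma$ consist of their vertex sets. Then (i) holds.

If $v$ is undecided for $\sigma$, its hyperplane either meets the interior of the polytope or passes through a vertex. The first case occurs for at most $\lceil dx\rceil/r$ vectors. The second occurs for at most $d-1$ vectors per vertex. Since $x/r\ge1$, this proves (ii). □

We now combine the two lemmas.

**PROPOSITION 3.3.** *Let $A$ be a box of size at most $x$, such that any $d$ or fewer distinct vectors of $A_1\cup\dots\cup A_d$ are linearly independent. Let $r,R$ be integers in $[2,x]$. Then $A$ is covered by the following subboxes.*

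(a) *At most $K_1r^{d-1}$ boxes of size at most $K_1x/r$.*

(b) *At most $K(r)R^{d-1}$ boxes of size at most $2x/R$.*

(c) *At most $K(r,R)$ pierced boxes.*

PROOF. Apply Lemma 3.2 to $V=\bigcup_kA_k$. For $\sigma\in\Sigma$, let $A(\sigma)$ be the set of tuples in $A$ all of whose vectors are undecided for $\sigma$. These are the boxes (a).

Partition $\mathbb R^d$ according to the signs, in $\{-,0,+\}$, of all the functionals that occur in $\Sigma$. There are at most $K(r)$ cells. Each cell is the relative interior of a polyhedral cone with at most $K(r)$ generators. Each vector of a cell is therefore a combination of all these generators with strictly positive coefficients. Whether a vector is undecided for $\sigma$ depends only on its cell.

Fix cells $U_1,\dots,U_d$, and put $A'=\prod_k(A_k\cap U_k)$. If all the $U_k$ are undecided for one and the same $\sigma$, then $A'\subset A(\sigma)$.

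Suppose that there is no such $\sigma$, and take any vectors $v_k\in U_k$. By Lemma 3.2(i), no nonzero functional vanishes at all of them. Thus the determinant does not vanish on the convex set $\prod_kU_k$, and it has a constant sign $\epsilon$ there.

Let $u_{k,i}$ be the generators of the closure of $U_k$. For each $v\in A_k\cap U_k$, fix a representation $v=\sum_i\lambda_{k,i}(v)u_{k,i}$ with all $\lambda_{k,i}(v)>0$. On $A'$ we have

$$\epsilon\det(v_1,\dots,v_d)=\sum_{i_1,\dots,i_d}\epsilon\det(u_{1,i_1},\dots,u_{d,i_d})\prod_k\lambda_{k,i_k}(v_k).\tag{3.1}$$

By continuity, every coefficient $\epsilon\det(u_{1,i_1},\dots,u_{d,i_d})$ is nonnegative. After the zero terms are removed, (3.1) is a sum of at most $K(r)$ product functions.

Apply Lemma 3.1 to it. The boxes of type (ii) are pierced, by Proposition 2.1. Since there are at most $K(r)$ choices of $U_1,\dots,U_d$, we obtain (b) and (c). □

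COMMENT. The factor $K(r)$ in (b) may be very large. This is harmless, because $R$ will be chosen after $r$.

## 4. Point selection

PROOF OF THEOREM 1.1. We may assume that the family is not empty. Replace each point $y$ by the vector $(1,y)\in\mathbb R^d$, and call the resulting set $V$. Any $d$ of its vectors are linearly independent. Order the vertices of each simplex arbitrarily, so that the family becomes a set $E\subset V^d$.

Let $T\ge1$ be the largest number of simplices of the family with a common interior point. A pierced box contains at most $T$ members of $E$. Indeed, if $z$ pierces the box, then $z$ divided by its first coordinate represents a point interior to all the corresponding simplices.

For real $x>0$, let $\varphi(x)$ be the maximum of $|E\cap A|$ over the boxes $A\subset V^d$ of size at most $x$. For $x\ge\max(r,R)$, Proposition 3.3 gives

$$\varphi(x)\le K_1r^{d-1}\varphi(K_1x/r)+K(r)R^{d-1}\varphi(2x/R)+K(r,R)T.\tag{4.1}$$

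Put $t=d-d/s$. Since $s>d$, we have $t>d-1$. We can therefore choose first $r\ge2K_1$, and then $R\ge\max(r,4)$, so that

$$K_1r^{d-1}(K_1/r)^t\le\tfrac14,\qquad K(r)R^{d-1}(2/R)^t\le\tfrac14.$$

With $C=\max(R^{d/s},2K(r,R))$, we claim that for all $x>0$

$$\varphi(x)\le CT^{1/s}x^t.\tag{4.2}$$

If $x\le RT^{1/d}$, this follows from $\varphi(x)\le x^d=x^{d/s}x^t$.

Now let $x>RT^{1/d}$, and suppose that (4.2) holds on $(0,x/2]$. Both arguments of $\varphi$ on the right of (4.1) are at most $x/2$. Also $T\le x^d$, so that $T\le T^{1/s}x^t$. Hence

$$\varphi(x)\le\Big(\frac C4+\frac C4+K(r,R)\Big)T^{1/s}x^t\le CT^{1/s}x^t.$$

This proves (4.2), by induction over dyadic ranges of $x$.

Taking $x=N$ gives $\alpha N^d\le CT^{1/s}N^{d-d/s}$, that is, $T\ge C^{-s}\alpha^sN^d$. □

## 5. The exponent cannot be lowered

We place points in geometric progression along a closed cycle of edges of a simplex. In logarithmic coordinates, the simplices that we select have bounded volume and are spread over a large region. For $d=3$ the underlying fact is that the amoeba of a line has finite area; see Passare [18].

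Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$, with indices taken modulo $d$. Put

$$v_k(a)=e_k+\exp(a)\,e_{k+1},\qquad\Omega=\Big\{a\in\mathbb R^d:1\le\sum_ka_k\le2\Big\}.$$

The determinant of $v_1(a_1),\dots,v_d(a_d)$ is $1+(-1)^{d-1}\exp(\sum_ka_k)$. It is nonzero and of constant sign on $\Omega$.

For $z\ne0$, let $\Omega_z$ be the set of $a\in\Omega$ for which

$$z=\sum_k\lambda_kv_k(a_k)\quad\text{with all }\lambda_k\ge0.\tag{5.1}$$

**LEMMA 5.1.** *The set $\Omega_z$ has volume at most $4\pi^d$. It meets each line parallel to a coordinate axis in an interval, possibly empty.*

PROOF. By Cramer's rule, on $\Omega$ each condition $\lambda_k\ge0$ is an inequality that is affine in each variable $\exp(a_j)$ separately. This gives the second assertion.

If $\lambda_d=0$ in (5.1), then

$$\sum_j(-1)^jz_j\exp(-a_1-\dots-a_{j-1})=0.$$

This is a nontrivial analytic equation in $a$, so it defines a null set. The same holds for the other $\lambda_k$, by cyclic symmetry.

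It remains to consider those $a$ for which all $\lambda_k>0$. If there are any, then all $z_k>0$. Put $t_k=\lambda_k/z_k\in(0,1)$. The equation $z_{k+1}=\lambda_{k+1}+\lambda_k\exp(a_k)$ becomes

$$a_k=\log\frac{z_{k+1}}{z_k}+\log(1-t_{k+1})-\log t_k.$$

The Jacobian of this map $t\mapsto a$ has modulus at most $\prod_kt_k^{-1}+\prod_k(1-t_k)^{-1}$. The ratio of the first product to the second is $\exp(\sum_ka_k)$, which lies in $[e,e^2]$ when $a\in\Omega$. On this set the Jacobian is therefore at most $4\prod_k(t_k(1-t_k))^{-1/2}$. The integral of this function over $(0,1)^d$ is $4\pi^d$. □

PROOF OF THEOREM 1.2. If $K$ is large, the hypothesis forces $N\ge2d$. Put $m=\lfloor N/d\rfloor\ge N/(2d)$.

Let $L\ge4$. Divide $[-L,L]$ into $m$ equal intervals, and let $G$ be the set of their midpoints. Suppose that a Borel set $\Gamma\subset[-L,L]^d$ meets every line parallel to an axis in an interval. Then

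$$\Big|\frac{|\Gamma\cap G^d|}{m^d}-\frac{\operatorname{vol}\Gamma}{(2L)^d}\Big|\le\frac dm.\tag{5.2}$$

To see this, replace the uniform law on $G$ by the uniform law on $[-L,L]$, one coordinate at a time. Each replacement costs at most $1/m$.

Normalize the vectors $v_k(a)$, $k\le d$, $a\in G$, so that their coordinates sum to $1$. This gives $dm$ labelled points in an affine space of dimension $d-1$. For each $a\in\Omega\cap G^d$, take the simplex that corresponds to $v_1(a_1),\dots,v_d(a_d)$.

Restricting $a_1,\dots,a_{d-1}$ to $[-L/(2d),L/(2d)]$ shows that $\Omega\cap[-L,L]^d$ has volume at least $(L/d)^{d-1}$. By (5.2), the number of simplices is at least

$$m^d\Big(\frac1{K_2L}-\frac dm\Big),\qquad\text{where }K_2=2^dd^{d-1}.$$

By (5.2) and Lemma 5.1, no point belongs to more than $m^d(KL^{-d}+d/m)$ of the closed simplices.

Define $L$ by $1/(K_2L)=2(2d)^d\alpha$. Then $L\ge4$ if $\alpha\le1/K$. Since $\alpha\ge N^{-1/d}$, we have

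$$d/m\le2d^2\alpha^d\le(2d)^d\alpha.$$

So there are at least $\alpha N^d$ simplices, and no point is in more than $K\alpha^dN^d$ of them.

Finally, a finite family of closed simplices with empty intersection still has empty intersection after a sufficiently small perturbation of the vertices. We can thus move the labelled points into general position without increasing the largest overlap, and then add $N-dm$ unused points. □

## 6. Halving hyperplanes and covering numbers

The passage from point selection to halving hyperplanes is due to Lovász [12] and to Bárány, Füredi and Lovász [4]. We include it because we need several values of $j$ at once.

PROOF OF THEOREM 1.3. Choose a vertical direction such that the projection of $S$ to $\mathbb R^{d-1}$ consists of $N$ points in general position. The *height* of a $d$-subset of $S$ is the number of points of $S$ strictly below its hyperplane. Its *shadow* is the projection of its convex hull. We claim that, for each $j$,

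$$\text{no point is interior to more than }\tbinom N{d-1}\text{ shadows of height }j.\tag{6.1}$$

Fix a $(d-1)$-subset $Q$ of $S$. The vertical hyperplane through $Q$ divides the remaining points into two sides. Rotate a hyperplane about $Q$ through half a turn, from the vertical position back to the vertical position. The number of points below it increases by one when it passes a point of one side. It decreases by one when it passes a point of the other side.

The set $Q\cup\{y\}$ has height $j$ exactly when this number moves between $j$ and $j+1$ as the hyperplane passes $y$. Such moves alternate in direction. Hence the numbers of such points $y$ on the two sides differ by at most one.

Now move a generic point of $\mathbb R^{d-1}$ to infinity along a generic ray. The number of shadows of height $j$ that contain it changes only when it crosses the projection of some $\operatorname{conv}Q$. This happens at most once for each $Q$, and the number then changes by at most one. This proves (6.1).

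An oriented hyperplane counted by $e_j(S)$ comes from a $d$-subset of height $j$ or $N-d-j$. Let $\alpha N^d$ be the number of subsets that arise in this way from $j\in J$. The left side of (1.2) is at most $2\alpha N^d$. By (6.1) and Theorem 1.1 with $s=1/\gamma$,

$$\alpha^{1/\gamma}N^d\le K|J|N^{d-1}.$$

This is (1.2). □

For (1.3) we use a standard count of the vertices of an arrangement near a given point, in the manner of Welzl [24].

PROOF OF (1.3). It suffices to bound the number $m$ of half-spaces $H_1,\dots,H_m\in\mathcal H_\delta$ with $P(H_i\triangle H_l)\ge\varepsilon$ for $i\ne l$.

By the law of large numbers, there is a list of $N\ge8d/\varepsilon$ points with two properties. Each $H_i$ contains $N/2$ of them up to an error $2\delta N$, and each $H_i\triangle H_l$, $i\ne l$, contains more than $\varepsilon N/2$ of them. Shift the half-spaces slightly, without changing their traces, so that no point lies on a boundary. Then perturb the points to a set $S$ in general position. The trace of $H_i$ is now that of $\{f_i>0\}$, where $f_i$ is affine and has no zero in $S$.

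Put $u=\lfloor\varepsilon N/(4d)\rfloor$. Starting from $f=f_i$, perform the following step $d$ times.

Suppose that $f$ vanishes at exactly $k<d$ points of $S$. By general position, there is an affine function $g$ that vanishes at these points and for which the ratios $g(y)/f(y)$ at the other points are distinct. As $\theta$ runs through $(0,\pi)$, the function $f\cos\theta+g\sin\theta$ changes sign at these other points, one at a time. Stop at any one of the first $u$ changes, and call the resulting function $f$.

The $u^d$ sequences of choices give distinct ordered $d$-tuples of zeros, and so at least $u^d/d!$ oriented hyperplanes. The signs of each of them differ from those of $f_i$ at no more than $du\le\varepsilon N/4$ points. Therefore different values of $i$ give different oriented hyperplanes, and all of them are counted by some $e_j(S)$ with $|j-N/2|\le3\delta N$.

By Theorem 1.3, $mu^d\le K\delta^\gamma N^d$. Since $u\ge\varepsilon N/(8d)$, this proves (1.3). □

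## 7. Tail probabilities

Inequality (1.3) is the hypothesis of [22, Theorem 1.2]. The conclusion stated there has the power $2d-2\gamma$, which does not improve (1.1) when $\gamma\le1/2$. We therefore prove (1.4) directly.

Every half-space is a pointwise limit of members of a countable family of half-spaces with $P$-null boundaries. So the supremum that defines $\tau_{\mathcal H}$ is measurable.

We use three standard facts.

* For any law on $\mathbb R^d$ and a sample of size $m$, the variable $Z=\sup_H|\sum_{i\le m}1_H(X_i)-mP(H)|$ satisfies $\mathbb EZ\le K\sqrt m$. This is the entropy bound for VC classes [8, 22].
* For $\lambda\ge0$, $\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+\lambda^2m/8)$. This is the bounded differences inequality [14].
* For a class of VC dimension $v$ and $0<\varepsilon\le1/2$, a sample of size at least $K(v)\varepsilon^{-1}\log(1/\varepsilon)$ meets every member of probability greater than $\varepsilon$, with probability at least $3/4$. This is the $\varepsilon$-net theorem [11], [13, Section 10.2].

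The next two lemmas are versions of estimates in [22, Sections 4–6].

**LEMMA 7.1.** *If $Y$ is binomial with parameters $n,p$, and $u\ge1$, then*

$$\mathbb P(|Y-np|\ge u\sqrt n)\le\frac Ku\exp\Big(-2u^2-\frac{u^2(p-1/2)^2}K\Big).$$

PROOF. By symmetry it suffices to treat the upper tail. Put $t=u/\sqrt n$, $b=p-1/2$ and $q=p+t$. We may assume that $p>0$ and $q\le1$. The relative entropy of the Bernoulli law with parameter $q$ with respect to the one with parameter $p$ is

$$\Psi=\int_0^t\frac{(t-x)\,dx}{(p+x)(1-p-x)}\ge\int_0^t(t-x)\big(4+16(b+x)^2\big)\,dx\ge2t^2+\frac{t^2(b^2+t^2)}K.$$

If $b^2+t^2\ge1/100$, the Chernoff bound $e^{-n\Psi}$ suffices, since a factor $e^{-u^2/K}$ is left over.

Otherwise $0.3\le q\le0.7$. Put $\lambda=\log\frac{q(1-p)}{p(1-q)}\ge4t$, and let $Y'$ be binomial with parameters $n,q$. Then

$$\mathbb P(Y=k)=e^{-n\Psi-\lambda(k-nq)}\,\mathbb P(Y'=k),\qquad\mathbb P(Y'=k)\le K/\sqrt n.$$

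Summing over $k\ge nq$ gives the bound $Ke^{-n\Psi}/(t\sqrt n)$. □

**LEMMA 7.2.** *Let $2\le M\le\sqrt n$. Let $A,D$ be disjoint sets with $P(A)\le1/2$ and $P(D)\le M^{-2}$. Let $\mathcal C$ be a countable class of half-spaces $H$ such that $A\subset H\subset A\cup D$ up to null sets. Then*

$$\tau_{\mathcal C}(M)\le\frac KM\exp\Big(-2M^2-\frac{M^2(P(A)-1/2)^2}K\Big).$$

PROOF. By Lemma 7.1 we may assume that $P(D)>0$. Let $Y$ and $Y'$ be the numbers of sample points in $A$ and in $D$. Put $Q=P(\cdot\mid D)$ and $p'=P(D)/(1-P(A))\le2M^{-2}$. For $H\in\mathcal C$, almost surely,

$$\begin{aligned}\sum_{i\le n}1_H(X_i)-nP(H)={}&(1-p'Q(H))(Y-nP(A))+Q(H)\big(Y'-(n-Y)p'\big)\\&+\sum_{X_i\in D}\big(1_H(X_i)-Q(H)\big).\end{aligned}$$

Let $Z$ be the supremum over $\mathcal C$ of the modulus of the last sum. Put $\mu=(n-Y)p'$ and $W=Z+|Y'-\mu|$. The modulus of the left side is at most $|Y-nP(A)|+W$.

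Take $\lambda=8M/\sqrt n\le8$. Given $Y$ and $Y'$, the points in $D$ form a sample from $Q$. Hence

$$\mathbb E(e^{\lambda Z}\mid Y,Y')\le\exp(K\lambda\sqrt{Y'}+\lambda^2Y'/8)\le Ke^{\lambda^2Y'}.$$

Given $Y$, the variable $Y'$ is binomial with mean $\mu\le128/\lambda^2$. For either choice of sign,

$$\mathbb E\big(e^{\lambda^2Y'\pm\lambda(Y'-\mu)}\mid Y\big)\le\exp\big(\mu(e^{\lambda^2\pm\lambda}-1\mp\lambda)\big)\le\exp(K\mu\lambda^2)\le K.$$

It follows that $\mathbb E(e^{\lambda W}\mid Y)\le K$. With $U=|Y-nP(A)|/\sqrt n$, Markov's inequality gives

$$\tau_{\mathcal C}(M)\le K\,\mathbb E\min\big(1,e^{-8M(M-U)}\big)=K\int_0^\infty8Me^{-8Mx}\,\mathbb P(U\ge M-x)\,dx.$$

For $x\le M/2$, apply Lemma 7.1 and use $2(M-x)^2\ge2M^2-4Mx$. This part of the integral satisfies the required bound. The remaining part is at most $e^{-4M^2}$, which satisfies it too. □

PROOF OF (1.4).

*Step 1.* We may assume that $P$ has a density. Indeed, replace $X_i$ by $X_i+G_i/l$, where the $G_i$ are independent standard Gaussian vectors, and let $l\to\infty$. For each half-space with $P$-null boundary, the centered sum converges almost surely. By Fatou's lemma, a bound that holds uniformly for laws with a density passes to $P$.

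We may also assume that $2\le M\le\sqrt n$, the other cases being trivial. By passing to complements, we need only consider countably many half-spaces $H$, all with $P(H)\le1/2$.

*Step 2.* For affine functions $f_0,\dots,f_d$ on $\mathbb R^d$, put

$$A=\{\min_if_i>0\},\qquad D=\{\min_if_i<0<\max_if_i\}.\tag{7.1}$$

The sets $D$ are Boolean combinations of $2d+2$ half-spaces, so they form a class of VC dimension at most $K$. Take a sample of size $N=\lceil KM^2\log M\rceil$ from $P$. With positive probability it is a set $S$ in general position such that

$$\Big|P(H)-\frac{|H\cap S|}N\Big|\le\frac1M\quad\text{for all }H\in\mathcal H,\tag{7.2}$$

$$D\cap S=\varnothing\ \Longrightarrow\ P(D)\le M^{-2}\quad\text{for all }D\text{ as in (7.1)}.\tag{7.3}$$

Fix such a set $S$.

*Step 3.* The hyperplanes $\{f:f(y)=0\}$, $y\in S$, divide the $(d+1)$-dimensional space of affine functions into pointed cones. Take the barycentric subdivision of this arrangement. It consists of simplicial cones, one for each complete flag of faces.

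Each simplicial cone has generators $f_0,\dots,f_d$, where $f_0$ spans a ray of the arrangement. Such a ray represents an oriented hyperplane through exactly $d$ points of $S$, and it belongs to $2^dd!$ flags.

Associate to each simplicial cone the sets $A,D$ of (7.1). For every nonzero $f$ in the cone, $A\subset\{f>0\}\subset A\cup D$ up to a null set. At a point of $S$ no two generators have opposite signs, so (7.3) gives $P(D)\le M^{-2}$. If $f_0$ is positive at exactly $j$ points of $S$, then (7.2) gives

$$|P(A)-j/N|\le2/M.\tag{7.4}$$

*Step 4.* Fix $\gamma'$ with $\gamma<\gamma'<1/d$. For an integer $l\ge0$, consider the cones for which

$$l/M\le1/2-P(A)<(l+1)/M.$$

By (7.4), their values of $j$ lie in a set of at most $KN/M$ integers. By Theorem 1.3, there are at most $KN^dM^{-\gamma'}$ such cones.

Every half-space with $P(H)\le1/2$ is defined by a function in one of these cones, for some $l$. Summing the bounds of Lemma 7.2, we obtain

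$$\tau_{\mathcal H}(M)\le KN^dM^{-1-\gamma'}e^{-2M^2}\sum_{l\ge0}e^{-l^2/K}\le K(\log M)^dM^{2d-1-\gamma'}e^{-2M^2}.$$

Since $\gamma'>\gamma$, this proves (1.4). □
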